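# Random time grids and the mean of discrete gradients for differential equations with friction-type discontinuities

Claude

*Autonomous unpublished manuscript*

**Abstract** Stewart and Anitescu showed that the derivative of an implicit Euler simulation of a discontinuous differential equation can have an error that does not decrease with the step size. We ask for the mean of this error when $N$ independent, uniformly distributed time nodes are added to a fixed coarse grid. We consider systems with finitely many scalar discontinuities of Coulomb-friction type, whose surfaces meet transversally, and initial data that depend smoothly on finitely many parameters. For almost every value of the parameters, the mean error tends to zero. No assumption is made on the switching pattern, and no switching time is computed. The right-hand side need not be smoothed; if it is, the smoothing parameter may tend to zero at any rate. For a single surface, smoother data, no smoothing, and finitely many nondegenerate switches away from the fixed nodes, the mean error is $O(1/N)$.

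**Mathematics Subject Classification (2020)** Primary: 49Q12; Secondary: 34A36 · 49M25 · 65L20 · 65C05

## 1 Introduction

A body slides over a rough surface while a constant force, stronger than the friction, pushes against its motion. In suitable units its velocity $x$ satisfies

$$\dot x\in(1+\alpha)-\operatorname{Sgn}(x),\qquad x(0)=-1,\qquad \alpha>0,\tag{1}$$

where $\operatorname{Sgn}$ is the sign function with $\operatorname{Sgn}(0)=[-1,1]$. The body stops and reverses, and the derivative of $x(2)$ with respect to $x(0)$ is $\alpha/(2+\alpha)$. Stewart and Anitescu [13] observed that the derivative of the implicit Euler solution is either $0$ or $1$, however short the steps are. They also found that the discretized objective of an optimal control problem can have local minima accumulating at points that are not stationary. Their remedy is to smooth the discontinuity over a width $\sigma$. They prove convergence of the explicit Euler gradients for step sizes $h=o(\sigma)$ at a crossing, and for $h=o(\sigma^2)$ when the solution is trapped on the discontinuity.

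The correct value lies between the two wrong ones, and which wrong value occurs depends on the grid. We therefore ask whether the discrete gradient is correct *on average over the grid*.

Later work has concentrated on removing the error; see [4] for a recent account. Nurkanović, Albrecht and Diehl [10] found the same failure in complementarity formulations. Westenbroek et al. [15] proved an $O(\sigma)$ bound for the gradient of the smoothed differential equation, assuming finitely many transversal arrivals at one surface. Baumrucker and Biegler [3] and Nurkanović et al. [11] make the step sizes unknowns, so that the nodes follow the switches. Convergence of the resulting sensitivities, with high order, is proved in [11] for finitely many switches that occur one at a time and satisfy strict complementarity.

Randomization has been applied to the *inputs* of a simulator [12, 14]. This replaces the objective by a convolution and introduces a second small scale. Random time steps have been studied for Lipschitz or smooth equations [1, 7], with other aims. We know of no earlier convergence theorem for the sensitivities of these discontinuous systems on a random grid.

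We add $N$ independent uniform nodes to a fixed coarse grid, and differentiate the implicit Euler solution with the grid held fixed. The systems have finitely many scalar friction-type terms, with linearly independent directions wherever their surfaces meet (assumptions (A1) and (A2) below). The results are as follows.

1. For almost every value of the parameters, the expected discrete derivative converges to the true derivative (Theorem 1). Switches may be simultaneous, degenerate, or infinite in number, and the solution may slide on any intersection of the surfaces. Smoothing is optional, and $\sigma\to0$ need not be related to $N$.
2. Outside the same null set, only stationary points of the true objective can be limits of stationary points of the expected discrete objective (Corollary 1).
3. For one surface, with one more derivative on the data and no smoothing, the mean error is $O(1/N)$ along any trajectory that starts off the surface and has finitely many nondegenerate switches, none at a fixed node (Theorem 2).

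The proof rests on two facts. If the nodes move with the switching times as the parameter changes, then the discrete derivative converges. On a random grid, moving the nodes has asymptotically no effect on the mean. So the motion is needed only in the proof.

The first fact is in the spirit of [3, 11]. The second is an integration by parts in the positions of random points, as in the calculus of Carlen and Pardoux [5]. Sample points that follow a discontinuity are also used in differentiable rendering [9].

### 1.1 Organization of the paper

Section 2 treats (1). Section 3 introduces the model and describes its exact sensitivities. Section 4 introduces the scheme and proves the integration by parts estimate. Section 5 proves convergence for arbitrary switching, and Sect. 6 proves the rate.

### 1.2 Notation

Gradients of scalar functions are row vectors, and $\mathrm{Id}$ is the identity matrix. A subscript $I$ selects the components or columns with indices in $I$. The letter $C$ denotes a constant that may change from line to line. It may depend on the data and on the exact trajectory, but not on the grid or on $\sigma$. We often use the fact that the derivative of a locally Lipschitz function vanishes almost everywhere on each level set.

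## 2 A crossing on a random grid

In (1) the speed is $\gamma_1=2+\alpha$ before the switching time $t_s=1/\gamma_1$, and $\gamma_2=\alpha$ after it. On any grid, the implicit Euler method is exact until the step with $t_{k-1}<t_s\le t_k$. Let

$$U=\frac{t_s-t_{k-1}}{t_k-t_{k-1}}$$

be the relative position of the switch in this step. If $U<\gamma_2/\gamma_1$, the step ends at $x_k=x_{k-1}+\gamma_2(t_k-t_{k-1})>0$, and the computed derivative is $1$. Otherwise it ends at $x_k=0$, and the computed derivative is $0$.

Now draw $N$ nodes independently and uniformly from $[0,2]$. The distances from $t_s$ to its two neighbors, multiplied by $N/2$, converge in law to independent unit exponential variables. Hence $U$ is asymptotically uniform. The mean derivative tends to $\gamma_2/\gamma_1$, which is the exact value.

The jump rules of [13, Sect. 3.3] have the same structure. Suppose the field changes from $f_1$ to $f_2$ across $\psi=0$, and put $\gamma_i=\nabla\psi f_i$, with $\gamma_1>\gamma_2>0$. Then

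$$\mathrm{Id}+\frac{(f_2-f_1)\nabla\psi}{\gamma_1}
=\frac{\gamma_2}{\gamma_1}\,\mathrm{Id}+\Bigl(1-\frac{\gamma_2}{\gamma_1}\Bigr)\Bigl(\mathrm{Id}+\frac{(f_2-f_1)\nabla\psi}{\gamma_1-\gamma_2}\Bigr).\tag{2}$$

Thus the rule for a crossing is the mean of a random choice between no jump and the rule for a trapped solution.

Not every randomization works. Put one uniform node in each cell of a uniform mesh, independently, and suppose that $t_s$ is a cell boundary. Then $U=U_1/(U_1+U_2)$ with $U_1,U_2$ independent and uniform. For $\alpha=1$ the mean derivative is $1/4$ instead of $1/3$. Nor can any grid help the unsmoothed explicit Euler method, whose derivative for (1) is $1$ wherever it exists.

## 3 The model differential inclusion

We consider the system

$$\dot x=f(x)-G(x)y,\qquad y_i\in\operatorname{Sgn}(\psi_i(x)),\quad i=1,\dots,m,\tag{3}$$

in $\mathbb R^n$ on $[0,T]$, where $G=[g_1,\dots,g_m]$. The active set is $I(x)=\{i:\psi_i(x)=0\}$. We assume the following throughout.

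**(A1)** There are scalar functions $\mu_i\ge0$ and a symmetric, uniformly positive definite matrix function $H$ such that $Hg_i=\mu_i\nabla\psi_i^T$. The functions $f,g_i,\nabla\psi_i,\mu_i,H$ are $C^1$, and they and their first derivatives are bounded.

**(A2)** For every $x$, the vectors $g_i(x)$, $i\in I(x)$, are linearly independent.

An example is a mechanism $\dot q=v$, $M\dot v\in F(q,v)-\sum_i\mu_ib_i\operatorname{Sgn}(b_i^Tv)$, with $\mu_i>0$ and independent $b_i$. Here $H=\operatorname{diag}(\mathrm{Id},M)$.

Apart from the global bounds, the assumptions also cover the model of [13] whenever $f_1\ne f_2$ on the surface $\psi=0$. Put $f=(f_1+f_2)/2$ and $g=(f_1-f_2)/2$. Then $\nabla\psi\,g>0$ on the surface by [13, Lemma 1], and near it we may take

$$H=\mathrm{Id}-\frac{gg^T}{|g|^2}+\frac{\nabla\psi^T\nabla\psi}{\nabla\psi\,g},\qquad\mu=1.$$

The part of $g\operatorname{Sgn}(\psi)$ supported away from the surface is smooth and can be moved into $f$.

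Parameters enter through the initial value $x(0)=X(p)$, where $X:\mathbb R^d\to\mathbb R^n$ is $C^1$. We write $x(t,p)$ for the solution. A control that enters $f$ and depends smoothly on time and on finitely many coefficients is included by appending time and the coefficients to the state.

### 3.1 Consequences of the assumptions

Put $\langle a,b\rangle_x=a^TH(x)b$, with norm $|\cdot|_x$. Let $v,\tilde v$ be values of the right-hand side of (3) at $x,\tilde x$. Then $v-\tilde v=-G(x)(y-\tilde y)+O(|x-\tilde x|)$, so

$$\langle v-\tilde v,x-\tilde x\rangle_x\le-\sum_i\mu_i(x)(y_i-\tilde y_i)(\psi_i(x)-\psi_i(\tilde x))+C|x-\tilde x|^2\le C|x-\tilde x|^2.\tag{4}$$

Solutions exist because the right-hand side is bounded and upper semicontinuous with compact convex values [8]. By (4) they are unique, and $x(t,p)$ is locally Lipschitz in $(t,p)$.

Where $G_I$ has full column rank, define

$$B_I=\nabla\psi_IH^{-1}\nabla\psi_I^T,\qquad P_I=\mathrm{Id}-H^{-1}\nabla\psi_I^TB_I^{-1}\nabla\psi_I.\tag{5}$$

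Thus $P_I(x)$ is the $\langle\cdot,\cdot\rangle_x$-orthogonal projection onto $\ker\nabla\psi_I$, and its kernel is the range of $G_I$. Given signs $y_i=\pm1$ for $i\notin I$, the sliding field $f^*$ and its multiplier $y^*$ are the $C^1$ functions defined by

$$f^*=P_I\Bigl(f-\sum_{i\notin I}y_ig_i\Bigr)=f-\sum_{i\notin I}y_ig_i-G_Iy^*.\tag{6}$$

Fix a solution $x(t)$. By (A2) and compactness there is $\delta_0>0$ with the following property. For every $t^*\in[0,T]$ and $I\subset I(x(t^*))$, we have $|B_I^{-1}|\le C$ and $\mu_i\ge1/C$, $i\in I$, within distance $\delta_0$ of $x(t^*)$. Every estimate below that involves an index set $I$ is made in such a neighborhood. We say that $I$ *covers* a time interval if $I(x(t))\subset I$ on it.

**Lemma 1** *Let $\tilde x$ be another solution. Put*

$$e=\tilde x-x,\quad u=\psi_I(\tilde x)-\psi_I(x),\quad \eta=\tilde y-y,\quad \rho=|e|+\sum_{i\notin I}|\eta_i|,\quad \nu=(u^TB_I(x)^{-1}u)^{1/2}.$$

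*Then*

$$\frac{d}{dt}\nu^2+2\sum_{i\in I}\mu_i|u_i\eta_i|\le C\nu\rho,\tag{7}$$

$$|e(t)-e(a)|\le C\Bigl(|u(a)|+\int_a^t\rho\Bigr),\qquad t\ge a.\tag{8}$$

*Proof* With $\omega=(\mu_i\eta_i)_{i\in I}$ we have $\dot e=-H^{-1}\nabla\psi_I^T\omega+O(\rho)$ and $\dot u=-B_I\omega+O(\rho)$. Since $u_i\eta_i\ge0$ and $|u|\le C\rho$, we obtain (7). Hence $\nu(t)\le\nu(a)+C\int_a^t\rho$. The derivative of $e-H^{-1}\nabla\psi_I^TB_I^{-1}u$ is $O(\rho)$, and (8) follows. □

### 3.2 Exact sensitivities for almost every parameter

In this subsection $d=1$. Write $s=\partial_px$ and $v=\partial_tx$. For fixed $p$, call $t$ *ordinary* if $x$ is differentiable at $(t,p)$. For almost every $p$, almost every $t$ is ordinary, and we consider only such $p$.

For constants $\alpha,\beta$, the function $x^\epsilon(t)=x(t+\beta\epsilon,p+\alpha\epsilon)$ solves (3). The quotients $e^\epsilon=(x^\epsilon-x)/\epsilon$ are bounded, and they tend to $w=\alpha s+\beta v$ at ordinary times. Suppose that $I$ covers $[a,b]$ and that $e^\epsilon(a)\to w(a)$. For small $\epsilon$ the multipliers of $x^\epsilon$ and $x$ agree outside $I$, so (8) gives

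$$\limsup_{\epsilon\to0}|e^\epsilon(b)-w(a)|\le C\bigl(|\nabla\psi_I(x(a))w(a)|+(|\alpha|+|\beta|)(b-a)\bigr).\tag{9}$$

#### 3.2.1 Accumulating switches

The next lemma is a continuous-time relative of the convergence of products of finitely many orthogonal projections [2].

**Lemma 2** *Let $t^*\in(0,T]$, and let $J$ be the set of $i$ for which the zeros of $\psi_i(x(t))$ accumulate at $t^*$ from the left. Then $s(t)$ and $v(t)$ have limits $s_-$ and $v_-$ as $t\uparrow t^*$ through ordinary times. Both limits lie in $\ker\nabla\psi_J(x(t^*))$.*

*Proof* Let $w$ be $s$ or $v$. The set $J$ covers an open interval ending at $t^*$. By (9), it suffices to show that $u=\nabla\psi_Jw$ tends to zero.

Let $u^\epsilon,\eta^\epsilon$ be the quantities of Lemma 1 for $\tilde x=x^\epsilon$ and $I=J$, divided by $\epsilon$. By (7), $u^TB_J^{-1}u-Ct$ is nonincreasing on the ordinary times, so it has a limit at $t^*$. Using (7) again, for ordinary $a<b<t^*$ we get

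$$\limsup_{\epsilon\to0}\int_a^b\sum_{i\in J}|u_i^\epsilon\eta_i^\epsilon|\,dt\le\kappa(a),\qquad\text{where }\kappa(a)\to0\text{ as }a\uparrow t^*.\tag{10}$$

Suppose that $w(a)\to\bar w$ along a sequence $a\uparrow t^*$, and that $\bar u=\nabla\psi_J(x(t^*))\bar w\ne0$. Put $J_0=\{i\in J:\bar u_i=0\}$ and $2c=\min_{i\in J\setminus J_0}|\bar u_i|$. Choose $\delta>0$ so that $|e^\epsilon(t)-\bar w|\le\delta$ implies $|u^\epsilon(t)-\bar u|\le c$, for $t$ near $t^*$ and $\epsilon$ small.

As long as $|e^\epsilon-\bar w|\le\delta$ on $[a,t]\subset[a,b]$, (10) gives

$$\int_a^t|\eta_i^\epsilon|\le\kappa(a)/c+o(1),\qquad i\in J\setminus J_0,$$

as $\epsilon\to0$. Then (8), with $I=J_0$, gives

$$|e^\epsilon(t)-\bar w|\le C\bigl(|w(a)-\bar w|+t^*-a+\kappa(a)/c\bigr)+o(1).$$

For $a$ far enough along the sequence and $\epsilon$ small, this is less than $\delta/2$. By continuity these bounds therefore hold on all of $[a,b]$.

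Take $i\in J\setminus J_0$, and choose $b$ so that $\psi_i(x(t_1))=0$ for some $t_1\in(a,b)$. We have $\psi_i(x^{\pm\epsilon})=\psi_i(x)\pm\epsilon u_i^{\pm\epsilon}$. For $\epsilon>0$ and $|t-t_1|<c\epsilon/C$ these two numbers have opposite signs, so $|\eta_i^\epsilon|+|\eta_i^{-\epsilon}|\ge2/\epsilon$ there. Integration gives $4c/C\le2\kappa(a)/c$, which is false for $a$ near $t^*$. □

#### 3.2.2 Arrivals

The other indices in $I(x(t^*))$ *arrive* at $t^*$: for them, $t^*$ is the first zero of $\psi_i(x(t))$ after some rational time. We treat them with a lemma on Lipschitz functions.

**Lemma 3** *Let $\phi(t,p)$ be locally Lipschitz, and let $\theta:Q\to(r,T]$ be measurable, where $Q\subset\mathbb R$. Suppose that for $p\in Q$ we have $\phi(t,p)>0$ on $[r,\theta(p))$ and $\phi(\theta(p),p)=0$. Suppose also that $\partial_p\phi$ and $\partial_t\phi$ have essential limits $\alpha(p)$ and $\beta(p)$ as $t\uparrow\theta(p)$. Then, for almost every $p\in Q$, either $\alpha(p)=\beta(p)=0$, or $\beta(p)\neq0$ and $\theta$ has approximate derivative $-\alpha(p)/\beta(p)$.*

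*Proof* By the theorems of Lusin and Egorov, we may assume that $Q$ is compact, that $\theta,\alpha,\beta$ are continuous, and that the limits are uniform. Let $p_0$ be a density point of $Q$, and put $\alpha_0=\alpha(p_0)$, $\beta_0=\beta(p_0)$.

For a compact interval $\Lambda\ni p_0$, let $p_1$ minimize $\theta$ on $Q\cap\Lambda$, and put $t_1=\theta(p_1)$. As $|\Lambda|\to0$ we have, uniformly for $q\in Q\cap\Lambda$,

$$0\le\phi(t_1,q)=\alpha_0(q-p_1)+o(|\Lambda|)=-(\beta_0+o(1))(\theta(q)-t_1).\tag{11}$$

To get the first equality, note that for almost every $t$ just below $t_1$, we have $\partial_p\phi(t,\cdot)=\alpha_0+o(1)$ almost everywhere on $Q\cap\Lambda$. Integrate from $p_1$ to $q$, use $|\Lambda\setminus Q|=o(|\Lambda|)$, and let $t\uparrow t_1$. The second equality follows by integrating $\partial_t\phi(\cdot,q)$ from $t_1$ to $\theta(q)$.

If $\beta_0\ne0$, let $\Lambda$ have endpoints $p_0$ and $q$. Subtracting (11) at these two points gives the stated derivative.

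Suppose that $\beta_0=0$ and $\alpha_0>0$. Take $\Lambda=[p_0,q]$ with $q\in Q$ close to $p_0$. If $p_1>p_0$, then (11) for the interval $[p_0,p_1]$ gives $\phi(t_1,p_0)<0$, which is impossible. So $p_1=p_0$, and (11) gives

$$\frac{\theta(q)-\theta(p_0)}{q-p_0}\to+\infty\qquad\text{as }q\downarrow p_0\text{ in }Q.$$

The set of such $p_0$ is a countable union of sets on each of which $\theta$ is nondecreasing. On each of these sets all but countably many points are accumulation points from the right, and at those points a monotone extension of $\theta$ has no finite derivative. So the sets are null. The case $\alpha_0<0$ follows by reflecting $p$. □

Call a time $t$ *calm* if $s(t)$ exists, if $\nabla\psi_i(x(t))s(t)=0$ for all $i\in I(x(t))$, and if, in case $t>0$, $s(t)$ equals the left limit in Lemma 2.

**Proposition 1** *For almost every $p$ the following hold.*

*(a) For every $t^*\in(0,T]$ there is a number $\zeta^*$ such that $\nabla\psi_i(x(t^*))(s_-+\zeta^*v_-)=0$ for all $i\in I(x(t^*))$.*

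*(b) All but countably many times are calm. These include the times in any finite set fixed in advance.*

*(c) For almost every $t$, and each multiplier $y^*$ of (6) that is defined at $x(t)$, the equality $|y_i^*(x(t))|=1$ implies $\nabla y_i^*(x(t))s(t)=0$.*

*Proof* For rational $r$, let $\theta_{i,r}(p)$ be the first zero of $\psi_i(x(\cdot,p))$ in $(r,T]$, defined when there is such a zero and $\psi_i(x(r,p))\ne0$. These functions are lower semicontinuous. By Lemma 2 we may apply Lemma 3 to each of them, with $\phi=\pm\psi_i(x(t,p))$. Discard the exceptional sets. Discard also the null sets on which two of these functions, or one of them and a prescribed time, agree but have different approximate derivatives.

For a remaining $p$, consider the indices that arrive at $t^*$. Those with $\nabla\psi_iv_-=0$ also have $\nabla\psi_is_-=0$. All the others give the same value of $-\nabla\psi_is_-/\nabla\psi_iv_-$, which we call $\zeta^*$. If there are no others, put $\zeta^*=0$. Lemma 2 covers the indices that do not arrive. This proves (a).

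There are only countably many arrival times, and $\zeta^*=0$ at the prescribed times. If $\zeta^*=0$, apply (9) with $w=s$, $I=I(x(t^*))$, $b=t^*$ and $a\uparrow t^*$. It shows that $s(t^*)$ exists and equals $s_-$, so $t^*$ is calm. Calmness of $t=0$, and (c), follow from the level set property applied to $\psi_i(X(p))$ and to $y_i^*(x(t,p))$. □

## 4 The discretization

Fix $S\in C^1(\mathbb R)$ with $S(r)=\pm1$ for $\pm r\ge1$ and $S'>0$ on $(-1,1)$. Put $\operatorname{Sgn}_\sigma(r)=\{S(r/\sigma)\}$ for $\sigma>0$, and $\operatorname{Sgn}_0=\operatorname{Sgn}$. Inequality (4) holds for each $\sigma$ with the same constant.

Let $\pi$ be a grid $0=t_0<\dots<t_K=T$, with steps $h_k=t_k-t_{k-1}$ and $|\pi|=\max h_k$. The implicit Euler method is

$$x_k=x_{k-1}+h_kv_k,\qquad v_k=f(x_k)-G(x_k)y_k,\qquad y_{k,i}\in\operatorname{Sgn}_\sigma(\psi_i(x_k)).\tag{12}$$

Given an exact solution $x(t)$, the phrase *under refinement* refers to the limit $|\pi|+\sigma+|x_0-x(0)|\to0$, taken over all grids.

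### 4.1 The computed trajectory

**Lemma 4** *There is $\bar h>0$ such that the following hold for $|\pi|\le\bar h$ and $\sigma\geq0$.*

*(a) The solution of (12) exists and is unique. If steps of lengths $h,\tilde h\in[0,\bar h]$ take $a,\tilde a$ to $x,\tilde x$, then*

$$|x-\tilde x|_x\le(1+Ch)|a-\tilde a|_a+C|h-\tilde h|.$$

*(b) $\sum_{k=1}^{K-1}|v_{k+1}-v_k|^2\le C$.*

*(c) Under refinement, $\max_k|x_k-x(t_k)|\to0$, and the step function $v^\pi$ equal to $v_k$ on $(t_{k-1},t_k]$ tends to $\dot x$ in $L^2$.*

*Proof* Existence follows from Kakutani's theorem. For the rest of (a), take the inner product of $x-\tilde x=a-\tilde a+h(v-\tilde v)+(h-\tilde h)\tilde v$ with $x-\tilde x$ and use (4).

Applied to $x_{k+1}$ and $x_k$, (4) gives $\langle v_{k+1}-v_k,v_{k+1}\rangle_{x_{k+1}}\le Ch_{k+1}$. Hence

$$|v_{k+1}|^2_{x_{k+1}}+|v_{k+1}-v_k|^2_{x_{k+1}}\le|v_k|_{x_k}^2+Ch_{k+1},$$

and summation gives (b).

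For (c), pass to a subsequence on which the linear interpolants converge uniformly and the multipliers converge weakly. The limit solves (3), so it is $x$, and $v^\pi\rightharpoonup\dot x$. Let $a_\sigma$ be the convex primitive of $\operatorname{Sgn}_\sigma$ with $a_\sigma(0)=0$. By convexity,

$$y_{k,i}\nabla\psi_i(x_k)v_k\ge\frac{a_\sigma(\psi_i(x_k))-a_\sigma(\psi_i(x_{k-1}))}{h_k}-Ch_k.$$

The quotients on the right are bounded, and they converge weakly to $\frac d{dt}|\psi_i(x)|=y_i\nabla\psi_i\dot x$. Since

$$|v_k|^2_{x_k}=\langle f(x_k),v_k\rangle_{x_k}-\sum_i\mu_i(x_k)y_{k,i}\nabla\psi_i(x_k)v_k,$$

we obtain $\limsup\int|v^\pi|_x^2\le\int|\dot x|_x^2$. So the convergence is strong. □

### 4.2 The discrete sensitivity equation

Put $A_k=\nabla f(x_k)-\sum_iy_{k,i}\nabla g_i(x_k)$. For $\sigma=0$ put $R_k=P_{I(x_k)}(x_k)$. For $\sigma>0$ put

$$R_k=\Bigl(\mathrm{Id}+h_k\sum_ic_{k,i}\,g_i(x_k)\nabla\psi_i(x_k)\Bigr)^{-1},\qquad c_{k,i}=\sigma^{-1}S'(\psi_i(x_k)/\sigma).$$

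In both cases $R_k$ is nonexpansive for $|\cdot|_{x_k}$, by (A1). It fixes every vector annihilated by those $\nabla\psi_i(x_k)$ for which $|\psi_i(x_k)|\le\sigma$. The linearization of (12) is

$$z_k=R_k(z_{k-1}+h_kA_kz_k+r_k),\tag{13}$$

where a variation $\delta h_k$ of the step contributes $r_k=\delta h_k\,v_k$. We decrease $\bar h$, if necessary, so that $h_kA_k$ has norm at most $1/2$ for $|\cdot|_{x_k}$.

If $x_0$ and the positive steps are $C^1$ functions of some variables, then the derivatives of $x_k$ satisfy (13) for almost all values of those variables. For $\sigma>0$ this is immediate. For $\sigma=0$, restrict to a set on which the signs of all $\psi_i(x_k)$ are constant. There $y_k$ is locally Lipschitz by (A2), and we can differentiate (12) and the active constraints at almost every density point.

The *computed Jacobian* $D_\pi(x_0)$ is the matrix of the map $z_0\mapsto z_K$ when all $r_k=0$. It is what one obtains by differentiating the simulation with the grid and the active sets held fixed.

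We shall estimate $z_k$ by comparison. Suppose that $R_kw_k=w_k$ for $j<k\le l$, and put

$$\rho_k=w_{k-1}-w_k+h_kA_kw_k+r_k.$$

Then $z_k-w_k$ solves (13) with $\rho_k$ in place of $r_k$. Gronwall's lemma gives

$$|z_l-w_l|\le C\Bigl(|z_j-w_j|+\sum_{j<k\le l}|R_k\rho_k|\Bigr).\tag{14}$$

In particular $|D_\pi|\le C$.

### 4.3 Moving the nodes

Fix a grid with steps at most $\bar h$. Its points, which include $0$ and $T$, are the *fixed nodes*. The random grid is obtained by adding independent uniform points $\tau_1,\dots,\tau_N$ of $[0,T]$. We write $D_N$ for its computed Jacobian.

If the nodes move with a velocity field $\zeta$, the forcing in (13) is

$$r_k=(\zeta(t_k)-\zeta(t_{k-1}))\,v_k.\tag{15}$$

**Lemma 5** *Let $\zeta\in C^1[0,T]$ be deterministic and vanish at the fixed nodes. Let $z^\zeta$ solve (13), (15) with $z_0^\zeta=0$. Then, for every $x_0$ and $\sigma\ge0$,*

$$|\mathbb E\,z_K^\zeta|\le C\|\zeta'\|_\infty\,\mathbb E\sum_{k=1}^{K-1}h_k|v_{k+1}-v_k|\le C\|\zeta'\|_\infty N^{-1/2}.\tag{16}$$

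*Proof* By Lemma 4(a), $\Psi(\tau)=x_K$ is Lipschitz on $[0,T]^N$. Almost surely $z_K^\zeta=\sum_j\zeta(\tau_j)\partial_j\Psi$. Let $\Psi_j$ be the final state computed without the node $\tau_j$. It does not depend on $\tau_j$, so integration by parts gives

$$\mathbb E[\zeta(\tau_j)\partial_j\Psi]=-\mathbb E[\zeta'(\tau_j)(\Psi-\Psi_j)].$$

Suppose that $\tau_j=t_k$. Then $h_k+h_{k+1}\le\bar h$, and

$$x_{k+1}=\bigl[x_{k-1}+h_k(v_k-v_{k+1})\bigr]+(h_k+h_{k+1})v_{k+1}.$$

Thus $x_{k+1}$ results from one merged step, started at the point in brackets. By Lemma 4(a), $|\Psi-\Psi_j|\le Ch_k|v_{k+1}-v_k|$. Summing over $j$ gives the first inequality. The second follows from the Cauchy–Schwarz inequality, Lemma 4(b), and $\mathbb E\sum h_k^2\le2T^2/(N+2)$. □

## 5 Convergence of the mean gradient for arbitrary switching

### 5.1 The convergence result

**Theorem 1** *Assume (A1) and (A2), and let $X$ be $C^1$. For almost every $p\in\mathbb R^d$, the map $x(T,\cdot)$ is differentiable at $p$ and the following holds. For all sequences of smoothing parameters $\sigma_N\ge0$ and initial values $\xi_N$ with $\sigma_N\to0$ and $\xi_N\to X(p)$,*

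$$\mathbb E\,D_N(\xi_N)\,\nabla X(p)\longrightarrow\nabla_px(T,p).\tag{17}$$

The choice $\sigma_N=0$ is allowed. The exceptional set does not depend on the sequences. Since $|D_N|\le C$, an average over $M$ independent grids has sampling error $O(M^{-1/2})$ in root mean square, uniformly in $N$ and $\sigma$.

It suffices to treat $d=1$. Indeed, the joint upper and lower limits of each entry on the left of (17) are Borel functions of $p$. So Fubini's theorem applies to each column, and Rademacher's theorem gives differentiability. We therefore fix $p$ as in Proposition 1, with all the fixed nodes calm.

Write $z(t)$ for $z_k$ at the last node $t_k\le t$. For calm times $a<b$ define

$$\Delta(a,b)=\inf_{\zeta\in C_c^1(a,b)}\ \limsup|z(b)-s(b)|,$$

where $z$ solves (13), (15) with $z(a)=s(a)$, and the upper limit is taken under refinement. This quantity is deterministic. Adding functions $\zeta$ with disjoint supports, and using linearity and (14), we find

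$$\Delta(a_0,a_l)\le C\sum_{j=1}^l\Delta(a_{j-1},a_j)\tag{18}$$

for calm times $a_0<\dots<a_l$, with $C$ independent of $l$.

We shall show that $\Delta=0$. Sections 5.1.1–5.1.3 give three local estimates, and Sect. 5.1.4 combines them.

#### 5.1.1 Short intervals

Let $I$ cover $[a,b]$, let $\zeta\in C^1$, and let $z(a)$ stay bounded. Under refinement,

$$\begin{aligned}\Bigl|z(b)-z(a)-\int_a^b\zeta'v\Bigr|\le C\Bigl(&|\nabla\psi_I(x(a))z(a)|+\int_a^b|\zeta'|\,|\nabla\psi_Iv|\\&+(b-a)\Bigl(|z(a)|+\int_a^b|\zeta'|\Bigr)\Bigr)+o(1).\end{aligned}\tag{19}$$

To see this, let $Z_k$ be $z(a)$ plus the sum of the subsequent forcing terms up to $r_k$, and put $w_k=P_I(x_k)Z_k$. Eventually $|\psi_i(x_k)|>\sigma$ for $i\notin I$, so $R_kw_k=w_k$. We have

$$\rho_k=(\mathrm{Id}-P_I(x_k))r_k+O\bigl(h_k(|Z_{k-1}|+|Z_k|)\bigr),$$

and the increments of $Z_k-w_k$ have the same form. Now (14) and Lemma 4(c) give (19).

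Let $t^*$ be calm, and put $I=I(x(t^*))$. For calm $a<b$ near $t^*$, (9) and (19) with $\zeta=0$ give

$$\Delta(a,b)\le C\bigl(|\nabla\psi_I(x(a))s(a)|+b-a\bigr).$$

At positive calm times $s$ is a limit of its values at ordinary times, so the left limits in Lemma 2 are also attained through calm times. We conclude:

**(L1)** *If $t^*$ is calm, then $\Delta(a,t^*)\to0$ as $a\uparrow t^*$. Also $\Delta(t^*,b)\le C_1(b-t^*)$ for calm $b>t^*$ near $t^*$, with $C_1$ independent of $t^*$.*

#### 5.1.2 Jumps

Let $\mathcal G$ be the set of calm, ordinary Lebesgue points $b$ of $v$ at which $\nabla\psi_iv=0$ for all $i\in I(x(b))$. It has full measure.

**(L2)** *For every $t^*\in(0,T)$, $\Delta(a,b)\to0$ as $a\uparrow t^*$ through calm times and $b\downarrow t^*$ through $\mathcal G$.*

Take $\zeta^*$ from Proposition 1(a), and put $w_-=s_-+\zeta^*v_-$. Choose an ordinary $a'\in(a,t^*)$, and $b'\in(t^*,b)$ close to $b$. Let $\zeta$ pass monotonically from $0$ to $\zeta^*$ on $[a,a']$ and stay constant on $[a',b']$. Let it return monotonically to $0$ on $[b',b]$, with $|\zeta'|\le2|\zeta^*|/(b-b')$.

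Write $\approx$ when the upper limit of the difference under refinement tends to zero as $a,b\to t^*$, with $b'$ chosen close enough to $b$.

1. On $[a,a']$, use (19) with the set $J$ of Lemma 2. Since $\nabla\psi_J$ annihilates $s_-$ and $v_-$, we get $z(a')\approx w_-$.
2. On $[a',b']$, use (19) with $I=I(x(t^*))$. Here $\zeta'=0$ and $\nabla\psi_I(x(t^*))w_-=0$, so $z(b')\approx w_-$.
3. On $[a',b]$, use (9) with the same $I$ and $(\alpha,\beta)=(1,\zeta^*)$. This gives $s(b)+\zeta^*v(b)\approx w_-$.
4. On $[b',b]$, use (19) with the set $I(x(b))$. Its gradients annihilate both $s(b)$ and $v(b)$, and $z(b')\approx s(b)+\zeta^*v(b)$. Since $b$ is a Lebesgue point of $v$, we get $z(b)\approx z(b')-\zeta^*v(b)\approx s(b)$.

This proves (L2).

#### 5.1.3 Typical times

**(L3)** *For almost every calm $t^*$, $\ \liminf_{b\downarrow t^*}\Delta(t^*,b)/(b-t^*)=0$.*

We may assume that $t^*\in\mathcal G$, and that (3) and Proposition 1(c) hold at $t^*$. We may also assume that $t^*$ is a density point of $\mathcal K=\{t:I(x(t))=I\}$, where $I=I(x(t^*))$. Constants in this subsection may depend on $t^*$.

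Let $x_*,v_*,s_*,y_*$ be the values at $t^*$. Take $P=P_I$, and $f^*,y^*$ as in (6). Then $v_*=f^*(x_*)$ and $(y_*)_I=y^*(x_*)$. Put $A_*=\nabla f(x_*)-\sum_iy_{*,i}\nabla g_i(x_*)$ and

$$q=\nabla f^*(x_*)s_*=A_*s_*-G_I(x_*)\eta,\qquad\eta=\nabla y^*(x_*)s_*.$$

By Proposition 1(c), $\eta_i\ne0$ implies $|y_{*,i}|<1$. This is what replaces strict complementarity.

Write $P'[a]$ for the derivative of $P$ in the direction $a$. If $Pw=w$, differentiating $P^2=P$ and $\nabla\psi_IP=0$ gives

$$PP'[a]w=0,\qquad\nabla\psi_IP'[a]w=-\nabla^2\psi_I[a,w].$$

These two equations determine $P'[a]w$. By the symmetry of $\nabla^2\psi_I$, and by differentiating $f^*=Pf^*$, we obtain at $x_*$

$$P'[s_*]v_*=P'[v_*]s_*,\qquad q=P'[v_*]s_*+Pq.\tag{20}$$

*The exact sensitivity.* Every solution near $x_*$ satisfies $P(x)\dot x=f^*(x)$. Subtract these equations for the parameters $p+\epsilon$ and $p$, divide by $\epsilon$, and integrate by parts over $[t^*,b]$. We may pass to the limit, because $e^\epsilon\to s$ boundedly almost everywhere and $\dot x^\epsilon\rightharpoonup v$. For calm $b\in\mathcal K$ we have $Ps=s$ at both endpoints, so

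$$s(b)-s_*=\int_{t^*}^b\bigl(P'[v]s-P'[s]v+\nabla f^*s\bigr)\,dt=(b-t^*)q+o(b-t^*).\tag{21}$$

The last equality uses (20), the Lebesgue point property of $v$, and the fact that $s(t)\to s_*$ by (9).

*The computed sensitivity.* Take $\zeta=0$ and compare $z_k$ with $w_k=P(x_k)(s_*+(t_k-t^*)q)$. Let $o(1)$ denote terms that tend to zero uniformly in $k$, under refinement followed by $b\downarrow t^*$. By (A2), $|y_k-y_*|\le C|v_k-v_*|+o(1)$. Hence (20) gives

$$\rho_k=h_k\bigl(G_I(x_k)\eta+O(|v_k-v_*|)+o(1)\bigr).\tag{22}$$

Choose $\delta>0$ with $|y_{*,i}|\le1-2\delta$ whenever $\eta_i\ne0$. If $|y_{k,i}|>1-\delta$ for one of these indices, then $|v_k-v_*|\ge\delta/C$, and the first term of (22) can be absorbed into the second. On all other steps we claim that

$$|R_k(a+h_kG_I(x_k)\eta)|_{x_k}^2\le|a|_{x_k}^2+C\sigma h_k\qquad\text{for every }a\in\mathbb R^n.$$

For $\sigma=0$ the indices with $\eta_i\ne0$ are active, so $R_kG_I\eta=0$. For $\sigma>0$ they satisfy $c_{k,i}\ge1/(C\sigma)$. With $e=R_k(a+h_kG_I\eta)$ and $u_i=\nabla\psi_i(x_k)e$, we have

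$$|e|_{x_k}^2+h_k\sum_i\mu_ic_{k,i}u_i^2=\langle a,e\rangle_{x_k}+h_k\sum_{i\in I}\mu_i\eta_iu_i,$$

and Young's inequality proves the claim.

On every step, therefore, $d_k=|z_k-w_k|_{x_k}$ satisfies $d_k^2\le(d_{k-1}+m_k)^2+C\sigma h_k$, where

$$m_k=Ch_k\bigl(d_{k-1}+d_k+|v_k-v_*|+o(1)\bigr).$$

By induction, $d_k$ is at most its initial value plus $\sum_{j\le k}m_j+(C\sigma T)^{1/2}$. The initial value tends to zero under refinement. By Gronwall's lemma and Lemma 4(c), the upper limit of $d_k$ at time $b$ is at most

$$C\int_{t^*}^b|v-v_*|\,dt+o(b-t^*)=o(b-t^*).$$

At that time $w_k$ tends to $P(x(b))(s_*+(b-t^*)q)$, which is $s(b)+o(b-t^*)$ for calm $b\in\mathcal K$, by (21). This proves (L3).

#### 5.1.4 Completion of the proof

Fix calm times $a<b$ and $\epsilon>0$. Let $\mathcal U$ be an open set of measure less than $\epsilon$ that contains the times excluded in (L3). Let $c_1,c_2,\dots$ be the times that are not calm. Define the measure

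$$\lambda=(\epsilon+C_1\mathbf 1_{\mathcal U})\,dt+\sum_j\epsilon2^{-j}\delta_{c_j}.$$

For calm $t\in[a,b]$, let $V(t)$ be the infimum of $\sum_j\Delta(a_{j-1},a_j)$ over partitions of $[a,t]$ by calm times, with $V(a)=0$. Let $\mathcal S$ be the set of these $t$ for which $V(t)\le\lambda([a,t])$, and put $t^*=\sup\mathcal S$.

If $t^*=c_j$, then (L2) lets us pass from a point of $\mathcal S$ to a point beyond $t^*$ at cost at most $\epsilon2^{-j}$. This is impossible, so $t^*$ is calm. The first part of (L1) then gives $t^*\in\mathcal S$. If $t^*<b$, we obtain a larger element of $\mathcal S$ from (L1) when $t^*\in\mathcal U$, and from (L3) otherwise. Thus $b\in\mathcal S$, and (18) gives $\Delta(a,b)\le C\epsilon$. Since $\epsilon$ is arbitrary, $\Delta(a,b)=0$.

Apply this between consecutive fixed nodes. For any $\epsilon>0$ we obtain a deterministic $\zeta\in C^1[0,T]$, vanishing at the fixed nodes, such that

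$$\limsup\bigl|D_\pi(x_0)X'(p)+z_K^\zeta-s(T)\bigr|\le\epsilon$$

under refinement. The expression is bounded, and $|\pi|\to0$ in probability for the random grid. By Lemma 5, $\mathbb E z_K^\zeta\to0$. Hence

$$\limsup_{N\to\infty}|\mathbb E D_N(\xi_N)X'(p)-s(T)|\le\epsilon,$$

which proves Theorem 1. □

### 5.2 Stationary points

Let $\ell\in C^1(\mathbb R^n)$ and $\sigma_N\to0$. Put $\Gamma(p)=\ell(x(T,p))$ and $\Gamma_N(p)=\mathbb E\,\ell(x_K)$, where $x_0=X(p)$. Let $\partial$ denote Clarke's generalized gradient.

**Corollary 1** *If $p$ satisfies the conclusion of Theorem 1, $p_N\to p$, and $\omega_N\in\partial\Gamma_N(p_N)$, then $\omega_N\to\nabla\Gamma(p)$. In particular, such a $p$ is a limit of local minimizers of $\Gamma_N$ only if $\nabla\Gamma(p)=0$.*

*Proof* By Fubini's theorem and dominated convergence,

$$\nabla\Gamma_N(q)=\mathbb E[\nabla\ell(x_K)D_N(X(q))]\,\nabla X(q)$$

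for almost every $q$. By Theorem 1 and Lemma 4(c), the right side tends to $\nabla\Gamma(p)$ as $N\to\infty$ and $q\to p$ jointly. The generalized gradient is the convex hull of the limits of nearby gradients, and any null set may be omitted in forming these limits [6, Theorem 2.5.1]. □

## 6 The rate of convergence for a single discontinuity

Now let $m=1$, and drop the index $i$. Near the surface $\psi=0$ put $W=\nabla\psi\,g>0$. Then

$$y^*=\nabla\psi f/W,\qquad f^*=f-gy^*,\qquad P=\mathrm{Id}-g\nabla\psi/W.$$

Call a trajectory *nondegenerate* if $\psi(x(0))\ne0$ and there are finitely many switching times $c_j\in(0,T)$ with the following properties. On each remaining subinterval of $[0,T]$, either $\psi\ne0$ throughout (a free arc), or $\psi=0$ and $|y^*|<1$ throughout (a sliding arc). Each $c_j$ is of one of two kinds.

1. An *arrival* at the surface from a free arc, with $|y^*|\ne1$. The solution crosses if $|y^*|>1$ and is trapped if $|y^*|<1$.
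2. An *exit* from a sliding arc, with $|y^*|=1$ and $\nabla y^*f^*\ne0$.

**Theorem 2** *Assume (A1) and (A2), with $m=1$, $\sigma=0$, and $f,g,\nabla\psi\in C^2$. Suppose that the trajectory from $x_0$ is nondegenerate and that no switching time is a fixed node. Then*

$$|\mathbb E D_N(x_0)-\nabla_{x_0}x(T)|\le C/N.$$

The order cannot be improved, even without switches. If $f(x)=-x$ on a sufficiently large interval and the surface is never met, then $D_\pi=\prod(1+h_k)^{-1}$, which exceeds $e^{-T}$ by at least $C^{-1}\sum h_k^2\ge T^2/(CK)$.

*Proof* We divide the proof into four steps.

*Step 1: a local mesh size.* For a small constant $\kappa\in(0,\frac12]$, to be fixed below, put

$$\hat h=\sum_kh_k^2+\sum_j\max_k\bigl(h_k-\kappa|t_k-c_j|\bigr)_+.$$

Then $h_k\le\hat h+\kappa|t_k-c_j|$. So any step that comes within $O(\hat h)$ of a switching time has length $O(\hat h)$.

If the $j$th maximum exceeds $r$, then some node $t$ has an empty interval of length $r+\kappa|t-c_j|$ on its left. For $N\ge2$, the probability of this is at most

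$$\frac NT\int_0^Te^{-(N-1)(r+\kappa|t-c_j|)/T}\,dt+Ce^{-Nr/T}\le Ce^{-(N-1)r/T}.$$

Hence $\mathbb E\hat h\le C/N$. All the quantities to be estimated by $C\hat h$ below are bounded, so we may assume that $\hat h$ is small. Then $|\pi|\le\hat h^{1/2}$ is small too.

The exact value $x(t_k)$ results from one step of (12) started at $x(t_k)-h_k\dot x(t_k^-)$. This point differs from $x(t_{k-1})$ by $O(h_k^2)$, or by $O(h_k)$ if the step contains a switch. By Lemma 4(a),

$$\max_k|x_k-x(t_k)|\le C\hat h,\tag{23}$$

with $C$ independent of $\kappa$.

*Step 2: the computed modes.* We claim that, for some constant $L$, the numbers $\psi(x_k)$ and $\psi(x(t_k))$ have the same sign ($+$, $-$ or $0$) whenever $t_k$ is farther than $L\hat h$ from all switching times.

Near the surface, Taylor's theorem and (23) give numbers $\hat y_k$ such that

$$\psi(x_k)-\psi(x_{k-1})=h_kW(x_k)(\hat y_k-y_k),\qquad|\hat y_k-y^*(x(t_k))|\le C(\hat h+h_k).\tag{24}$$

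Consider a sliding arc from $c$ to $c'$. If $c'$ is an exit, then $1-|y^*(x(t))|$ has a simple zero there. For $\kappa$ small and $L$ large, it follows that $|\hat y_k|<1$ for $c\le t_k\le c'-L\hat h$. If $c'=T$, this holds up to $T$. On the first half of the arc it holds with a uniform margin.

If $\psi(x_k)\ne0$ at one of these nodes, then (24) gives

$$|\psi(x_{k-1})|\ge|\psi(x_k)|+h_kW(x_k)(1-|\hat y_k|).$$

Iterate this backwards to the last node before $c$, where $|\psi|\le C\hat h$ by (23). We find $t_k-c\le C\hat h$. This proves the claim on sliding arcs.

Next let $c'$ be an exit, say with $y^*=1$. Near $c'$ we have $\hat y_k>-1$, so by (24) the inequality $\psi(x_{k-1})\ge0$ implies $\psi(x_k)\ge0$. For $t_k>c'+L\hat h$ in a fixed neighborhood of $c'$ we have $\hat y_k>1$, and therefore $\psi(x_k)>0$. On the rest of the free arcs $\psi(x(t))$ vanishes only to first order, at arrivals. There the claim follows from (23).

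Call a step *regular* if it stays farther than $L\hat h$ from all switching times. The other steps form one block of length $O(\hat h)$ around each switch. On regular steps, the claim and (24) give

$$|y_k-y(t_k)|+|v_k-v(t_k)|\le C(\hat h+h_k).\tag{25}$$

The step preceding a block also has length $O(\hat h)$. Consequently

$$\sum_kh_k|v_{k+1}-v_k|\le C\hat h.\tag{26}$$

*Step 3: the derivative on a moving grid.* Fix a unit vector $s(0)$, and let $s(t)$ be the exact sensitivity in this direction. By the implicit function theorem, the switching times are differentiable in $x_0$. On each arc, $s$ solves the variational equation of the current field $F\in\{f+g,f-g,f^*\}$.

At an arrival $c_j$, put $\zeta_j=-\nabla\psi s_-/\nabla\psi v_-$. The classical jump rule [8], [13, Sect. 3.3] says that $s+\zeta_jv$ is continuous at $c_j$, and this vector is tangent to the surface. At an exit, $s$ and $v$ are both continuous and tangent.

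Choose a smooth $\zeta$ that vanishes at the fixed nodes and equals $\zeta_j$ at each arrival. Then $w=s+\zeta v$ is Lipschitz, and on each arc it has the Lipschitz derivative

$$\dot w=\nabla F(x)w+\zeta'v.$$

It is tangent to the surface at all switching times and on the sliding arcs.

Put $w_k=P(x_k)w(t_k)$ if step $k$ is irregular or $\psi(x_k)=0$. Put $w_k=w(t_k)$ otherwise, and $w_0=s(0)$. Then $R_kw_k=w_k$. With the forcing (15), the residuals are as follows.

- On a regular free step, (23) and (25) give $\rho_k=O(h_k(\hat h+h_k))$.
- On a regular sliding step, the identity $P(x)w=w$ gives $w_k-w_{k-1}=h_k(\dot w(t_k)+O(\hat h+h_k))$. Hence $\rho_k=h_kg(x_k)\nabla y^*w+O(h_k(\hat h+h_k))$, and $R_k$ annihilates the first term.
- On an irregular step, $\rho_k=O(h_k)$.

There is an additional $O(\hat h)$ whenever the formula for $w_k$ changes, because $\nabla\psi\,w=O(\hat h)$ at the ends of the blocks. This happens at most twice for each switch. Since $w_K=s(T)+O(\hat h)$, (14) gives

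$$|D_\pi(x_0)s(0)+z_K^\zeta-s(T)|\le C\hat h.\tag{27}$$

*Step 4: expectations.* By (26) and the first inequality in (16), $|\mathbb Ez_K^\zeta|\le C\,\mathbb E\hat h$. Taking expectations in (27), and using $\mathbb E\hat h\le C/N$, proves the theorem. □

## 7 Conclusions

For systems satisfying (A1) and (A2), and for almost every value of the parameters, the gradient error found in [13] has asymptotically zero mean when the implicit Euler method is run on independent uniform nodes. The derivative of a simulation is then a bounded, asymptotically unbiased estimate of the true derivative. It can be computed without locating switches and without smoothing. For one surface and a nondegenerate trajectory, under the hypotheses of Theorem 2, the bias is of first order, as for a smooth equation.

The variance need not tend to zero, as Sect. 2 shows. The grid must therefore be drawn afresh during an optimization, or several grids must be averaged. Theorem 1 says nothing about the exceptional null set, which may contain a minimizer at a kink of the objective. Impacts, two-dimensional friction discs, and linearly dependent contacts are not covered.
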